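# Global Convergence of Inverse-Weighted Survival Games

Claude

*Autonomous unpublished manuscript*

## Abstract

Inverse-weighted survival games fit a failure model and a censoring model together, each supplying the weights in the other's loss. Han et al. (2021) proved that the truth is the only stationary point of one such game, the marginal, discrete, multi-player Brier game. They left convergence open.

We show that best responses contract toward the truth from every starting point. This holds for every continuous strictly proper binary loss, in discrete or continuous time, with covariates, and under the constraint that survival curves be monotone. The truth is therefore the only Nash equilibrium. One round of play multiplies the error by at most the product of a failure probability and a censoring probability, and this factor is sharp.

We also prove global linear convergence for two gradient methods, one of them at a rate that does not depend on the number of bins. Finally, we show that the choice of coordinates matters. With probability masses or softmax logits as parameters, gradient descent on the summed game can miss the truth from almost every initialization.

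## 1 Introduction

Survival models predict when an event such as death or relapse will occur. Many patients leave observation before their event, so criteria such as the Brier score (BS) and the Bernoulli log likelihood (BLL) cannot be computed directly. Inverse probability of censor-weighting (IPCW) recovers these criteria when the censoring distribution is known (Graf et al., 1999; Gerds and Schumacher, 2006).

Han et al. (2021) handle an unknown censoring distribution with a game. A failure player and a censor player each minimize an IPCW loss weighted by the opponent's model. Their Proposition 1 says that the true distributions are a stationary point. Their Proposition 2 says that it is the only one when the loss is BS, the models are marginal and categorical, all true masses are positive, and each mass has its own player.

Neither result says that training reaches the truth, and their discussion lists convergence as open. To our knowledge it has remained so. Stationarity also says nothing about equilibria on the boundary, where a model gives some times zero mass and gradients need not vanish.

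We prove four results for models that can represent every survival curve.

1. **Best responses converge globally, at a sharp rate** (Proposition 1). This gives uniqueness of the Nash equilibrium, boundary included, for general losses and distributions.
2. **Projected gradient descent on the survival curves converges globally** (Proposition 2). The step size and the linear rate do not depend on the number of bins.
3. **The multi-player algorithm of Han et al. converges globally** once its iterates are clipped to remain valid distributions (Proposition 3).
4. **Their summed algorithm need not converge**, although its stationary point is unique (Proposition 4). For BS, we determine exactly which affine parameterizations, shared by the two players, keep the truth stable for all data distributions.

The first two results come from measuring error by the total variation of the log-ratio of two survival curves. Re-weighting contracts this error, and projecting onto monotone curves never increases it.

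## 2 Notation and background on IPCW

**Notation.** The failure time $T>0$ and the censoring time $C>0$ have survival functions $S^\star(t)=P(T>t)$ and $R^\star(t)=P(C>t)$. The data are $U=\min(T,C)$ and $\Delta=1[T\le C]$. We treat two sets of times $\mathcal T$ together.

- *Categorical:* $T,C\in\{1,\dots,K\}$, $\mathcal T=\{0,\dots,K-1\}$ and $\tau=K$. Here $h(t^-)$ means $h(t-1)$, and we often write $h_t$ for $h(t)$.
- *Continuous:* $\mathcal T=[0,\tau)$ with $\tau<\infty$. The laws of $T$ and $C$ are arbitrary and may share atoms. Here $h(t^-)$ is the left limit.

Intervals of times are always intersected with $\mathcal T$.

**Models.** Let $\mathcal S$ be the set of nonincreasing, right-continuous functions $S:\mathcal T\to(0,1]$ with $S(0)=1$ and $S(\tau^-)>0$. The failure model $S$ and the censoring model $R$ both range over $\mathcal S$. Covariates are added in Section 4.5.

**Assumptions.** We assume that $T$ and $C$ are independent and that positivity holds:
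$$\pi:=P(U\ge\tau)=S^\star(\tau^-)R^\star(\tau^-)>0 .$$
The rate for best responses involves
$$p=\sup_{t\in\mathcal T}P(T\le t),\qquad q=\sup_{t\in\mathcal T}P(C<t),\qquad \rho=pq .$$
Since $(1-a)(1-b)\le(1-\sqrt{ab})^2$ for $a,b\in[0,1]$, we have $\rho\le(1-\sqrt\pi)^2<1$.

**IPCW estimators.** Write $x=S/S^\star$ and $y=R/R^\star$. By independence, the weighted probabilities of an event by time $t$ and of survival past $t$ are
$$
\begin{aligned}
A_F(t)&=\mathbb E\,\frac{\Delta\,1[U\le t]}{R(U^-)}=\mathbb E\,\frac{1[T\le t]}{y(T^-)}, &
B_F(t)&=\frac{P(U>t)}{R(t)}=\frac{S^\star(t)}{y(t)},\\
A_G(t)&=\mathbb E\,\frac{(1-\Delta)1[U\le t]}{S(U)}=\mathbb E\,\frac{1[C\le t]}{x(C)}, &
B_G(t)&=\frac{P(U>t)}{S(t)}=\frac{R^\star(t)}{x(t)} .
\end{aligned}\tag{1}
$$
Put $M_F=A_F+B_F$ and $M_G=A_G+B_G$. At each time, $M_F$ is an average of values and left limits of $1/y$, and $M_G$ is an average of values of $1/x$.

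## 3 Time-dependent survival evaluations

A forecast $s$ of survival past a horizon costs $\kappa_0(s)$ if the event has occurred and $\kappa_1(s)$ otherwise. By a *loss* we mean a pair
$$\kappa_0(s)=\int c\,1[s>c]\,m(dc),\qquad \kappa_1(s)=\int(1-c)\,1[s\le c]\,m(dc),\tag{2}$$
finite for $0<s<1$, where the measure $m$ on $(0,1)$ charges every open interval.

Up to an additive constant for each outcome, every strictly proper binary rule that is continuous from $[0,1]$ to $[0,\infty]$ and finite on $(0,1)$ has this form (Schervish, 1989; Gneiting and Raftery, 2007, Theorem 3). We call the loss *smooth* if $m$ has a positive continuous density $\mu$. BS has $\mu=2$, and negative BLL has $\mu(c)=1/(c(1-c))$. We use the convention $0\cdot\infty=0$.

**Horizon weights.** A *horizon weight* is a finite measure $w$ on $\mathcal T$ that charges every nonempty interval $[a,b)$. In the continuous case we also require that it has no atoms. Counting measure gives summed scores, and Lebesgue measure gives integrated scores.

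**Measuring error.** For positive curves $h,h'$ that equal $1$ at time $0$, define
$$V(h,h')=\text{total variation of }\log(h/h')\text{ on }\mathcal T,\qquad D(h,h')=e^{V(h,h')}-1 .$$
Both are finite on $\mathcal S$, because $e^{V(S,S')}\le 1/(S(\tau^-)S'(\tau^-))$. When hazard rates exist, $V$ is their $L^1$ distance. The quantity $D$ controls relative error:
$$\sup_t|S(t)/S^\star(t)-1|\le D(S,S^\star).$$

## 4 Convergence of inverse-weighted survival games

### 4.1 Basic definition of the games

The losses at horizon $t$ are
$$\ell_F^t=A_F(t)\kappa_0(S(t))+B_F(t)\kappa_1(S(t)),\qquad \ell_G^t=A_G(t)\kappa_0(R(t))+B_G(t)\kappa_1(R(t)).$$
In the *summed game*, the failure player chooses $S\in\mathcal S$ to minimize $\ell_F=\int\ell_F^t\,w(dt)$. The censor player chooses $R\in\mathcal S$ to minimize $\ell_G=\int\ell_G^t\,w(dt)$. A *Nash equilibrium* is a pair of mutual best responses.

In the categorical *multi-player game*, the mass $\theta_{Tt}=S_{t-1}-S_t$ belongs to a player with loss $\ell_F^t$. The mass $\theta_{Ct}=R_{t-1}-R_t$ belongs to a player with loss $\ell_G^t$. Both games are due to Han et al. (2021).

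Minimizing at each horizon separately gives the curves $\tilde S=B_F/M_F$ and $\tilde R=B_G/M_G$. By (1),
$$
\frac{S^\star(t)}{\tilde S(t)}=S^\star(t)+\mathbb E\Big[1[T\le t]\frac{y(t)}{y(T^-)}\Big],\qquad
\frac{R^\star(t)}{\tilde R(t)}=R^\star(t)+\mathbb E\Big[1[C\le t]\frac{x(t)}{x(C)}\Big].\tag{3}
$$

These curves need not be monotone: a sharp drop in $R$ can make $\tilde S$ rise. A best response in $\mathcal S$ must then pool several horizons, so errors at late times affect early times. This prevents an induction over time of the kind used by Han et al.

### 4.2 Best responses converge at a sharp rate

**Proposition 1.** *Fix any loss and any horizon weight. Each player in the summed game has exactly one best response to each opponent in $\mathcal S$, and it does not depend on the loss. Denote the responses by $\mathrm{BR}_F(R)$ and $\mathrm{BR}_G(S)$.*

*(a) For all $S,R\in\mathcal S$,*
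$$D(\mathrm{BR}_F(R),S^\star)\le p\,D(R,R^\star),\qquad D(\mathrm{BR}_G(S),R^\star)\le q\,D(S,S^\star).$$

*(b) The pair $(S^\star,R^\star)$ is the only Nash equilibrium. From any $R_0\in\mathcal S$, the iterates $S_{n+1}=\mathrm{BR}_F(R_n)$ and $R_{n+1}=\mathrm{BR}_G(S_{n+1})$ satisfy*
$$D(R_n,R^\star)\le\rho^nD(R_0,R^\star),\qquad D(S_{n+1},S^\star)\le p\,\rho^nD(R_0,R^\star).$$

*(c) For every categorical truth with $K\ge3$ and positive masses, neither constant in (a) can be lowered. Moreover, for every small $d>0$ there is a start with $D(R_0,R^\star)=d$ and $D(R_n,R^\star)\ge\rho^n d/(1+d)$ for all $n$.*

Appendix B gives the proof. For example, start by ignoring censoring, so that $R_0\equiv1$. Then the relative error of $S_{n+1}$ is at most $\rho^n/\pi$ at every time.

The earlier uniqueness result follows from (b). For a smooth loss and a categorical model,
$$\partial\ell_F^t/\partial S_t=\mu(S_t)\,M_F(t)\,(S_t-\tilde S_t),\tag{4}$$
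and similarly for the censor player. A stationary point of the multi-player game therefore has $S=\tilde S$ and $R=\tilde R$. It is then a Nash equilibrium of the summed game, so it is the truth. The same holds for stationary points of the summed game in any parameterization with a surjective Jacobian.

### 4.3 Projected gradient descent converges

For BS, the gradient of $\ell_F$ in $L^2(w)$ is $2(M_FS-B_F)$. Let $\Pi_w$ be the $L^2(w)$ projection onto $\mathcal S$, constructed in Appendix A. In the categorical case it is computed by pooling adjacent violators. Simultaneous projected gradient descent is
$$S\leftarrow\Pi_w\big[S-2\gamma(M_FS-B_F)\big],\qquad R\leftarrow\Pi_w\big[R-2\gamma(M_GR-B_G)\big].\tag{5}$$
By (4), any smooth loss gives this same update once its gradient is divided pointwise by $\mu/2$.

**Proposition 2.** *In categorical or continuous time, run (5) from any $(S_0,R_0)\in\mathcal S^2$, and let $W_n=V(S_n,S^\star)+V(R_n,R^\star)$. If $0<\gamma\le\pi e^{-W_0}/8$, then all iterates are well defined and*
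$$W_n\le(1-\gamma\pi)^nW_0 .$$

Appendix C gives the proof. The step size condition holds whenever $\gamma\le\pi^2S_0(\tau^-)R_0(\tau^-)/8$. This bound involves only the initialization and the observable probability $\pi$.

### 4.4 Multi-player gradient descent converges

Algorithm 2 of Han et al. updates all masses simultaneously:
$$\theta_{Tt}\leftarrow\theta_{Tt}-\gamma\,\partial\ell_F^t/\partial\theta_{Tt},\qquad \theta_{Ct}\leftarrow\theta_{Ct}-\gamma\,\partial\ell_G^t/\partial\theta_{Ct},\qquad t=1,\dots,K-1 .$$
Such a step can leave the simplex, so we add clipping. Call a curve in $\mathcal S$ *$\epsilon$-feasible* if its values at times $1,\dots,K-1$ lie in $[\epsilon,1-\epsilon]$. After each step, visit $t=1,\dots,K-1$ in order. Move each mass at time $t$ to the nearest nonnegative value that puts its curve at time $t$ in $[\epsilon,1-\epsilon]$.

**Proposition 3.** *Take any smooth loss, and suppose that $S^\star$ and $R^\star$ are $\epsilon$-feasible for some $\epsilon>0$. If $0<\gamma\le\epsilon/\max_{[\epsilon,1-\epsilon]}\mu$, then the clipped multi-player algorithm converges geometrically to $(S^\star,R^\star)$ from every $\epsilon$-feasible start.*

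Appendix D gives the proof. When all true masses are positive, as Han et al. assume, the truth is $\epsilon$-feasible for every small $\epsilon$.

### 4.5 Covariates and finite samples

Both extensions below are proved in Appendix E.

**Covariates.** Suppose that $T$ and $C$ are independent given $X$, and that $P(U\ge\tau\mid X)\ge\pi>0$. Let the players range over all jointly measurable conditional curves in $\mathcal S$ that are bounded away from zero, and average the losses over $X$.

Then Proposition 1(a,b) holds for almost every $X$, with the conditional values of $p$ and $q$. The equilibrium is unique up to null sets, and the factor per round is at most $(1-\sqrt\pi)^2$. Proposition 2 holds for almost every $X$ when $\gamma\le\pi^2\inf(S_0R_0)/8$.

**Finite samples.** In the marginal game, replace expectations by averages over a sample in which some $U_i\ge\tau$. Propositions 1(a,b) and 2 then hold with the two Kaplan–Meier curves in place of the truth, and with $p,q,\pi$ computed from these curves.

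## 5 Instability in other coordinates

Algorithm 1 of Han et al. follows the gradients of the summed game with respect to model parameters. Consider categorical models with positive masses, and let $w$ be counting measure. Write $S=\phi(\theta_T)$ and $R=\phi(\theta_C)$, viewed as vectors indexed by $1,\dots,K-1$. The update is
$$\theta\leftarrow\theta-\gamma\,\xi(\theta),\qquad \xi=(\nabla_{\theta_T}\ell_F,\nabla_{\theta_C}\ell_G).$$
Call the truth *stable* if all eigenvalues of the Jacobian of $\xi$ there have positive real part. Call it *unstable* if some eigenvalue has negative real part.

**Proposition 4.**

*(a) Use BS, and let $\phi(\theta)=s_0+\Gamma\theta$ with $\Gamma$ invertible. If $\Gamma\Gamma^\top$ is diagonal, every truth with positive masses is stable. Otherwise some such truth is unstable. In particular, with the masses as parameters, unstable truths exist for every $K\ge3$. One example is*
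$$\theta_T^\star=(\tfrac12,\tfrac{99}{200},\tfrac1{200}),\qquad\theta_C^\star=(\tfrac12,\tfrac14,\tfrac14).$$

*(b) With softmax logits as parameters and $K=4$, unstable truths exist for both BS and BLL.*

*(c) In each of these unstable cases, the following holds for all but finitely many $\gamma>0$. From Lebesgue-almost every start, the iterates either leave the parameter domain or have no limit in it.*

Appendix F gives the proof. So uniqueness of the stationary point does not imply convergence in these games, and Proposition 2 cannot be extended to arbitrary coordinates.

## 6 Related Work

**Coupled survival training.** The closest work is Han et al. (2021), whose games we analyze. The induction over time in Appendix D follows the plan of their uniqueness proof. Westling et al. (2024) alternate between failure and censoring ensembles using different losses. Alberge et al. (2025) use a censoring feedback loop within boosting, and prove strict propriety when the weights are correct. Jonkers et al. (2026) construct proper scores for a correctly specified censoring law and recommend estimating that law separately. Our results describe what happens while both sets of weights are still wrong.

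**Fixed-point equations for Kaplan–Meier.** Efron (1967) characterized the Kaplan–Meier estimator by self-consistency. Satten and Datta (2001) derived it from coupled inverse-weighting equations, and Strawderman and Baer (2024) connect these descriptions through Volterra equations. Its appearance as the limit in Section 4.5 is expected from that work. Bačák (2026) proves that Efron's iteration converges on a finite sample. That iteration updates a single curve and preserves monotonicity automatically.

**Isotonic regression.** It is known that isotonic regression minimizes all proper binary losses simultaneously (Barlow et al., 1972; Brümmer and du Preez, 2013; Jordan et al., 2019). Lemma 1 is a version of this fact, proved by the level-set method used by Jordan et al. Yang and Barber (2019) characterize the seminorms in which isotonic projection is a contraction. Lemma 2 is similar in spirit, but concerns log-ratios to a monotone target under arbitrary weights.

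## 7 Discussion

When the models can represent all survival curves, the circular dependence between the two players corrects itself. Best responses remove error at the sharp rate $pq$, and suitable gradient methods also converge from arbitrary starts. Gradient descent in coordinates that couple different horizons can lose this property.

The guarantees concern exact population or full-batch updates. They do not cover restricted neural network classes, minibatch noise or adaptive optimizers. Sharpness is claimed only for Proposition 1, and the prefactor in Proposition 3 depends on $K$. The unstable examples use small tail probabilities, so they do not show that instability is typical in practice.

## Appendix A. Projection onto survival curves

Let $\mathcal H$ be the set of right-continuous $h:\mathcal T\to(0,1]$ with $h(0)=1$ and $\log h$ of bounded variation. Such a function is bounded away from zero and has a limit $h(\tau^-)$.

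**Lemma 1.** *Let $h\in\mathcal H$ and let $\nu$ be a horizon weight. There is a curve $\Pi_\nu h\in\mathcal S$ that, for every loss, is the unique minimizer over $\mathcal S$ of*
$$Q(S)=\int\big[(1-h)\kappa_0(S)+h\,\kappa_1(S)\big]\,d\nu .$$
*It satisfies $\Pi_\nu h\ge\inf h$ and $Q(\Pi_\nu h)\le\nu(\mathcal T)\,(\kappa_0(\frac12)+\kappa_1(\frac12))$. If $h\in\mathcal S$, then $\Pi_\nu h=h$.*

For BS the integrand is $(S-h)^2+h(1-h)$, so $\Pi_\nu$ is the $L^2(\nu)$ projection.

*Proof.* **Construction.** For $c\in(0,1)$ and $b\in\mathcal T\cup\{\tau\}$, put
$$\Phi_c(b)=\int_{[0,b)}(h-c)\,d\nu .$$
This is continuous in $(c,b)$, and $b$ ranges over a compact set. Let $b(c)$ be the smallest maximizer. Then $b(c)>0$, because $h>c$ near $0$. Also $b(c)=\tau$ when $c<\inf h$.

For $c<c'$, the difference $\Phi_c-\Phi_{c'}$ is strictly increasing in $b$. Hence
$$\text{every maximizer of }\Phi_{c'}\text{ is at most every maximizer of }\Phi_c.\tag{6}$$
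If $c_n\downarrow c$, then $b(c_n)$ increases to a limit at most $b(c)$. That limit maximizes $\Phi_c$, so it equals $b(c)$. Thus $b(\cdot)$ is nonincreasing and right-continuous.

Define $\hat S(t)=\sup\{c:b(c)>t\}$. Then
$$\{t:\hat S(t)>c\}=[0,b(c))\qquad\text{for all }c\in(0,1).\tag{7}$$
It follows that $\hat S\in\mathcal S$ and $\hat S\ge\inf h$. Set $\Pi_\nu h=\hat S$.

**Optimality.** For $S\in\mathcal S$, write $\{S>c\}=[0,b_S(c))$. The function $b_S$ is right-continuous. By (2) and Tonelli's theorem,
$$Q(S)=\int\Big[(1-c)\int h\,d\nu-\Phi_c(b_S(c))\Big]m(dc),$$
where the bracket is nonnegative. The curve $\hat S$ minimizes the bracket for every $c$. Comparing with $b=0$ and $b=\tau$ bounds this minimum by $\nu(\mathcal T)\min(c,1-c)$. Integrating gives the stated finite bound on $Q(\hat S)$.

**Uniqueness.** If $S$ is any minimizer, then $b_S(c)$ maximizes $\Phi_c$ for $m$-almost every $c$, and so on a dense set. Given $c$, take $c_n>c$ in this set with $c_n\downarrow c$. By (6), $b(c_n)\le b_S(c_n)\le b(c)$. In the limit $b_S(c)=b(c)$, so $S=\hat S$.

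Finally, if $h\in\mathcal S$, then $b_h(c)$ maximizes $\Phi_c$ for every $c$. So $h$ is the minimizer. ∎

**Lemma 2.** *For every $h\in\mathcal H$, every horizon weight $\nu$ and every $S^\star\in\mathcal S$,*
$$V(\Pi_\nu h,S^\star)\le V(h,S^\star).$$

*Proof.* Let $\hat S=\Pi_\nu h$, $\hat e=\log(\hat S/S^\star)$ and $e=\log(h/S^\star)$. A function $f$ of bounded variation with $f(0)=0$ has total variation $f(\tau^-)+2\,\mathrm{Neg}(f)$. Here $\mathrm{Neg}(f)$ is the supremum of its total decrease over finitely many non-overlapping intervals. We compare the two terms separately.

**Terminal values.** If $0<c<\hat S(\tau^-)$, then $b(c)=\tau$ by (7). So $\int_{[a,\tau)}(h-c)\,d\nu>0$ for every $a\in\mathcal T$, which forces $h(\tau^-)\ge c$. Hence $\hat e(\tau^-)\le e(\tau^-)$.

**Decreases.** Suppose that $a<a'$ and $\hat e(a)>\hat e(a')$. Since $S^\star$ is nonincreasing, $\hat S(a)>\hat S(a')$. Put $c'=\hat S(a')$ and take $c\in(c',\hat S(a))$. By (7),
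$$a<b(c)\le b(c')\le a' .$$
Because $b(c)$ is the smallest maximizer, $\Phi_c(b(c))>\Phi_c(a)$. So some $t\in[a,b(c))$ has $h(t)>c$.

Let $t'=b(c')$. Then $h(t')\le c'$, since otherwise right-continuity would make $\Phi_{c'}$ increase beyond $t'$.

We now have $a\le t<t'\le a'$. Monotonicity of $S^\star$ gives
$$e(t)-e(t')\ge\log\frac c{c'}-\log\frac{S^\star(a)}{S^\star(a')} .$$
As $c\uparrow\hat S(a)$, the right side tends to $\hat e(a)-\hat e(a')$. Each decrease of $\hat e$ is therefore matched, to any accuracy, by a decrease of $e$ inside the same interval. Hence $\mathrm{Neg}(\hat e)\le\mathrm{Neg}(e)$. ∎

## Appendix B. Proof of Proposition 1

### B.1 Re-weighting contracts

**Lemma 3.** *For $S,R\in\mathcal S$, the curves $\tilde S$ and $\tilde R$ lie in $\mathcal H$, and*
$$D(\tilde S,S^\star)\le p\,D(R,R^\star),\qquad D(\tilde R,R^\star)\le q\,D(S,S^\star).$$

*Proof.* Let $\log v(t)$ be the total variation of $\log y$ on $[0,t]$. Define $Z_t=y(t)/y(T^-)$ if $T\le t$, and $Z_t=1$ otherwise. The event $\{T<\tau\}$ has probability $p$, and outside it $Z_t=1$ for all $t$. So (3) reads
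$$\sigma(t):=\frac{S^\star(t)}{\tilde S(t)}=1-p+z(t),\qquad z(t)=\mathbb E\big[Z_t\,1[T<\tau]\big].$$

Fix $s<t$ and let $k=v(t)/v(s)\ge1$. The ratio $Z_t/Z_s$ equals $y(t)/y(s)$ if $T\le s$, equals $y(t)/y(T^-)$ if $s<T\le t$, and equals $1$ if $T>t$. In each case it lies in $[1/k,k]$. Also $Z_s\le v(s)$.

Let $z_0$ be the smaller of $z(s)$ and $z(t)$. Then $z_0\le p\,v(s)$, and the larger of the two is at most $kz_0$. The function $z\mapsto(1-p+kz)/(1-p+z)$ is nondecreasing on $[0,\infty)$. Therefore
$$|\log\sigma(t)-\log\sigma(s)|\le\log\frac{1-p+kz_0}{1-p+z_0}\le\log\frac{1-p+p\,v(t)}{1-p+p\,v(s)} .$$
The right side telescopes over any partition, and $v(0)=1$. Hence
$$e^{V(\tilde S,S^\star)}\le1-p+p\,e^{V(R,R^\star)},$$
which is the first inequality.

For the second, define $v$ from $x$, and let $Z_t=x(t)/x(C)$ if $C\le t$ and $Z_t=1$ otherwise. Now $Z_t=1$ unless $C<t$. The event that $C<t$ for some $t\in\mathcal T$ has probability $q$, so the same argument applies with $q$ in place of $p$.

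By (1), both curves are right-continuous, take values in $(0,1]$ and equal $1$ at time $0$. The bounds just proved show that their logarithms have bounded variation. ∎

### B.2 Contraction and uniqueness

The function $M_F$ is positive and bounded, so $\nu=M_F\,w$ is a horizon weight. The loss $\ell_F$ is the objective $Q$ of Lemma 1 with $h=\tilde S$. Thus $\mathrm{BR}_F(R)=\Pi_\nu\tilde S$ exists, is unique, and does not depend on the loss. Lemmas 2 and 3 give
$$D(\mathrm{BR}_F(R),S^\star)\le D(\tilde S,S^\star)\le p\,D(R,R^\star).$$
The censor player is handled in the same way, which proves (a).

By (a), the truth is an equilibrium. Any equilibrium satisfies $D(R,R^\star)\le\rho\,D(R,R^\star)<\infty$. Hence $R=R^\star$, and then $S=S^\star$. Iterating (a) gives the rates in (b).

### B.3 Sharpness

Let $j=K-1$. Consider models that agree with the truth before time $j$. By (3), so do $\tilde S$ and $\tilde R$, and
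$$S^\star_j/\tilde S_j=1-p+p\,y_j,\qquad R^\star_j/\tilde R_j=1-q+q\,x_j .$$
Take $y_j=1/(1+d)$ with $0<d\le S^\star_{j-1}/S^\star_j-1$. Then $R\in\mathcal S$ and $D(R,R^\star)=d$. Also
$$\tilde S_j/S^\star_j=1+\frac{pd}{1+(1-p)d}\le1+d .$$
So $\tilde S$ is monotone and is itself the best response. The curve $\tilde R$ computed against it is also monotone, and has $\tilde R_j/R_j^\star=1/(1+d')$ with
$$d'=q\,D(\tilde S,S^\star)=\frac{\rho d}{1+(1-p)d}<d .$$
Thus the constant $q$ is attained, and the constant $p$ is approached as $d\downarrow0$.

The construction can be repeated. With $d_n=D(R_n,R^\star)$, it gives
$$\frac{\rho^{n+1}}{d_{n+1}}=\frac{\rho^n}{d_n}+(1-p)\rho^n .$$
Summing yields $\rho^n/d_n\le1/d+(1-p)/(1-\rho)\le1/d+1$. This proves (c). ∎

## Appendix C. Proof of Proposition 2

Let $V_F=V(S,S^\star)$, $V_G=V(R,R^\star)$, $W=V_F+V_G$ and $\eta=2\gamma$. Assume that $\eta e^W\le\pi/4$. The curves before projection are
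$$\check S=(1-\eta M_F)S+\eta M_F\tilde S,\qquad \check R=(1-\eta M_G)R+\eta M_G\tilde R .$$
We have $M_F\le e^{V_G}$ and $M_G\le e^{V_F}$, so these are pointwise convex combinations. All the functions involved are right-continuous and of bounded variation. Hence $\check S,\check R\in\mathcal H$.

It suffices to prove
$$V(\check S,S^\star)+V(\check R,R^\star)\le(1-\eta\pi/2)\,W.\tag{8}$$
Lemma 2 then transfers the bound to the projected curves. Since $W$ does not increase, the step size condition persists, and induction finishes the proof.

### C.1 Categorical time

Fix $t\in\{1,\dots,K-1\}$. For scalars $x,y>0$ define
$$M(y)=A_F(t)+S^\star_t/y,\qquad N(x)=A_G(t-1)+R^\star_{t-1}/x .$$
By (1),
$$A_F(t)-A_F(t-1)=\frac{S^\star_{t-1}-S^\star_t}{y_{t-1}},\qquad A_G(t)-A_G(t-1)=\frac{R^\star_{t-1}-R^\star_t}{x_t}.$$
So $M(y_s)=M_F(s)$ and $N(x_s)=M_G(s)$ for both $s=t-1$ and $s=t$. Put
$$u=\frac1{xy},\qquad\alpha=1+\eta(u-M(y)),\qquad\beta=1+\eta(u-N(x)).$$
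At both of these times, the updated ratios $(\check S/S^\star,\check R/R^\star)$ are given by the single map $(x,y)\mapsto(x\alpha,y\beta)$. In logarithmic coordinates its Jacobian is
$$\begin{pmatrix}1-\eta u/\alpha&-\eta u\,(1-S^\star_tx)/\alpha\\[2pt]-\eta u\,(1-R^\star_{t-1}y)/\beta&1-\eta u/\beta\end{pmatrix}.$$

Join $(x_{t-1},y_{t-1})$ to $(x_t,y_t)$ in two legs, changing $x$ first and then $y$. Along both legs, $u\le e^W$, $M\le e^{V_G}$ and $N\le e^{V_F}$. Hence $\alpha,\beta\in[3/4,5/4]$. The diagonal entries equal $(1-\eta M)/\alpha$ and $(1-\eta N)/\beta$, so they are positive.

**First leg.** Here $r:=R^\star_{t-1}y=R_{t-1}\in(0,1]$. The $\ell^1$ norm of the first column is
$$1-\frac{\eta u}\alpha+\frac{\eta u(1-r)}\beta=1-\frac{\eta u}{\alpha\beta}\,(r\alpha+\eta M-\eta N).$$
Since $r\ge\pi e^{-V_G}$,
$$\eta N\le\eta e^{V_F}\le\tfrac14\pi e^{-V_G}\le r/4\le r\alpha/3 .$$
The column norm is therefore at most $1-\frac23\eta ur/\beta\le1-\frac12\eta ur$. On this leg $x\le\max(x_{t-1},x_t)\le1/S^\star_t$. So $ur=R^\star_{t-1}/x\ge\pi$, and the column norm is at most $1-\eta\pi/2$.

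**Second leg.** Here $r:=S^\star_tx=S_t\in[\pi e^{-V_F},1]$. The same computation, with $(\alpha,M)$ and $(\beta,N)$ exchanged, bounds the $\ell^1$ norm of the second column by $1-\frac12\eta ur$. Now $y\le1/R^\star_t$, so $ur=S^\star_t/y\ge\pi$.

Write $\check x=\check S/S^\star$ and $\check y=\check R/R^\star$. Integrating along the two legs gives
$$\Big|\log\frac{\check x_t}{\check x_{t-1}}\Big|+\Big|\log\frac{\check y_t}{\check y_{t-1}}\Big|\le\Big(1-\frac{\eta\pi}2\Big)\Big(\Big|\log\frac{x_t}{x_{t-1}}\Big|+\Big|\log\frac{y_t}{y_{t-1}}\Big|\Big).$$
Summing over $t$ proves (8).

### C.2 Continuous time

Fix $0=s_0<\dots<s_j<\tau$, and take a finite grid on $[0,s_j]$ containing these points. Round $T$ and $C$ up to the grid, sending values above $s_j$ to one extra bin. Restrict $S$ and $R$ to the grid.

This is a categorical problem whose true curves are the restrictions of $S^\star$ and $R^\star$. Its positivity constant is at least $\pi$, and its error is at most $W$. By C.1, the variations of its two updated log-ratios over $s_0,\dots,s_j$ sum to at most $(1-\eta\pi/2)W$.

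At grid points, this problem has the same $B_F$ and $B_G$ as the original. Its other two coefficients are
$$\mathbb E\big[1[T\le t]/y(\underline T)\big]\qquad\text{and}\qquad\mathbb E\big[1[C\le t]/x(\overline C)\big].$$
Here $\underline T$ is the largest grid point strictly below $T$, and $\overline C$ is the smallest grid point at or above $C$.

As the mesh tends to zero, $y(\underline T)\to y(T^-)$ and $x(\overline C)\to x(C)$. By bounded convergence, the updated curves converge to $\check S$ and $\check R$ at each $s_i$. The bound passes to the limit. Taking the supremum over $s_0,\dots,s_j$ gives (8). ∎

## Appendix D. Proof of Proposition 3

Mark updated values with $+$. Since $S_t=1-\sum_{s\le t}\theta_{Ts}$, equation (4) gives
$$S_t^+=\mathrm{clip}_{[\epsilon,\ \min(S^+_{t-1},\,1-\epsilon)]}\Big(S^+_{t-1}-S_{t-1}+(1-\lambda)S_t+\lambda\tilde S_t\Big),\qquad\lambda=\gamma\,\mu(S_t)M_F(t).\tag{9}$$
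The censoring update has the same form. All iterates are $\epsilon$-feasible, so $M_F,M_G\in[\epsilon,1/\epsilon]$. For both updates, therefore, $\lambda\in[\lambda_0,1]$ with $\lambda_0=\gamma\epsilon\min_{[\epsilon,1-\epsilon]}\mu>0$. Put $\omega=1-\lambda_0(1-\max(p,q))\in(0,1)$.

Let $d(z)=\max(z,1/z)-1$. This function is convex on $(0,\infty)$, vanishes at $1$, and satisfies $d(z)=d(1/z)$. Let $E_t=\max(d(x_t),d(y_t))$, which bounds both $|S_t-S^\star_t|$ and $|R_t-R^\star_t|$.

**Correct earlier values.** Keep $\lambda$ fixed. Elsewhere in (9), replace all old and new values at times before $t$ by the true ones. Then (3) gives $S^\star_t/\tilde S_t=1-p_t+p_ty_t$, with $p_t=P(T\le t)\le p$. By convexity, $d(\tilde S_t/S^\star_t)\le p\,E_t$. By convexity again,
$$d\big((1-\lambda)x_t+\lambda\tilde S_t/S^\star_t\big)\le(1-\lambda+\lambda p)E_t\le\omega E_t .$$
The clipping interval now contains $S^\star_t$, so clipping cannot increase this error. The same argument applies to $R_t$, with $q_t=P(C<t)\le q$ in place of $p_t$.

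**Induction step.** The values $\tilde S_t$ and $\tilde R_t$ are Lipschitz functions of the model values on the box $[\epsilon,1-\epsilon]^{2(K-1)}$. Clipping is Lipschitz in its argument and its endpoints, and $d$ is Lipschitz on $[\epsilon,1/\epsilon]$. Undoing the replacement therefore gives, at iteration $n$,
$$E_t^{(n+1)}\le\omega E_t^{(n)}+c_0\sum_{s<t}\big(E_s^{(n)}+E_s^{(n+1)}\big),$$
where $c_0$ does not depend on $n$. Since $E_0^{(n)}=0$, induction on $t$ gives $E_t^{(n)}=O(n^{t-1}\omega^n)$. ∎

## Appendix E. Covariates and finite samples

**Covariates.** Apply Appendix B to the conditional law given $X$. The resulting curve is measurable in $X$, because
$$\{b(c)>t\}=\Big\{\max_{b\le t}\Phi_c(b)<\max_b\Phi_c(b)\Big\},$$
and these maxima, like the supremum defining $\hat S$, can be computed as suprema over countable sets. Right-continuity in $t$ then gives joint measurability.

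We have $B_F\ge\pi$ and $M_F\le1/\inf R$. By Lemma 1, the curve is at least $\pi\inf R$, and its conditional loss is bounded uniformly in $X$. It is thus an admissible strategy with finite loss. It uniquely minimizes the conditional loss, so every minimizer of the averaged loss agrees with it for almost every $X$. The censor player is handled in the same way.

Proposition 1(a,b) now applies conditionally on $X$. The update (5) also acts separately at each value of $X$. Its step size condition holds because $e^{W_0}\le1/(\pi\inf(S_0R_0))$.

**Finite samples.** At an observed time $t<\tau$, let $n_t$ count the observations with $U_i\ge t$. Let $d_t$ and $c_t$ count the failures and censorings at $t$. The Kaplan–Meier curves, with failures preceding censorings at ties, are
$$S^{\rm KM}(t)=\prod_{s\le t}\Big(1-\frac{d_s}{n_s}\Big),\qquad R^{\rm KM}(t)=\prod_{s\le t}\Big(1-\frac{c_s}{n_s-d_s}\Big).$$
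Their product telescopes to the empirical probability of $U>t$, so both lie in $\mathcal S$.

Draw $T$ and $C$ independently from these curves, placing the remaining mass at $\tau$. With sample size $n$, the probabilities of an observed failure and an observed censoring at $t$ are
$$\frac{n_t}n\cdot\frac{d_t}{n_t}=\frac{d_t}n,\qquad\frac{n_t}n\Big(1-\frac{d_t}{n_t}\Big)\frac{c_t}{n_t-d_t}=\frac{c_t}n .$$
The empirical game is therefore the population game for this pair of distributions. ∎

## Appendix F. Proof of Proposition 4

### F.1 The Jacobian

Let $p_t=P(T\le t)$ and $q_t=P(C<t)$. Let $\Sigma$ be the lower-triangular matrix of ones, and put $\Sigma_F=\mathrm{diag}(S^\star)\Sigma$ and $\Sigma_G=\mathrm{diag}(R^\star)\Sigma$. Differentiating (3) at the truth gives
$$-\frac{\delta\tilde S_t}{S^\star_t}=\sum_{s\le t}p_s(\delta y_s-\delta y_{s-1}),\qquad-\frac{\delta\tilde R_t}{R^\star_t}=\sum_{s\le t}q_s(\delta x_s-\delta x_{s-1}).$$
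That is, $\delta\tilde S=-L_F\,\delta R$ and $\delta\tilde R=-L_G\,\delta S$, where
$$L_F=\Sigma_F\,\mathrm{diag}(p_t)\,\Sigma_G^{-1},\qquad L_G=\Sigma_G\,\mathrm{diag}(q_t)\,\Sigma_F^{-1}.\tag{10}$$
Both matrices are lower triangular. The entries of $L_F$ are
$$(L_F)_{tt}=p_tS^\star_t/R^\star_t,\qquad (L_F)_{ts}=-(p_{s+1}-p_s)S^\star_t/R^\star_s\quad(s<t).$$
Those of $L_G$ follow by exchanging $S^\star$ with $R^\star$ and replacing each $p_t$ by $q_t$.

Gradient descent conserves the sum of softmax logits, and this sum does not affect the model. We therefore restrict logits to the sum-zero hyperplane. In all cases considered, the derivatives $\Gamma_F,\Gamma_G$ of $\phi$ at the true parameters are then invertible.

Put $P_F=\Gamma_F\Gamma_F^\top$ and $H_F=\mathrm{diag}(\mu(S^\star_t))$, and define $P_G,H_G$ likewise. At the truth, $M_F=M_G=1$, $S=\tilde S$ and $R=\tilde R$. By (4), the Jacobian of $\xi$ is similar, through $\mathrm{diag}(\Gamma_F,\Gamma_G)$, to
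$$J=\begin{pmatrix}P_FH_F&0\\0&P_GH_G\end{pmatrix}\begin{pmatrix}I&L_F\\L_G&I\end{pmatrix}.\tag{11}$$

### F.2 Affine parameterizations

Here $H_F=H_G=2I$ and $P_F=P_G=P:=\Gamma\Gamma^\top$.

If $P$ is diagonal, ordering the coordinates by time makes $J$ block triangular with $2\times2$ blocks. Its eigenvalues are $2P_{tt}(1\pm\sqrt{p_tq_t})$, which are positive.

Suppose instead that $P_{ij}\ne0$ for some $i<j$. For small $\varepsilon>0$, choose
$$S^\star_t=\varepsilon^{2t+1[t=j]},\qquad R^\star_t=\varepsilon^{2t+1[t=i]} .$$
All masses are positive. As $\varepsilon\to0$, the entries above give $\varepsilon L_F\to e_ie_i^\top$ and $\varepsilon L_G\to e_je_j^\top$, where $e_t$ is the $t$-th basis vector. The second limit uses $j\ge2$, so that $q_j\to1$. Hence
$$\frac\varepsilon2J\to\begin{pmatrix}0&Pe_ie_i^\top\\Pe_je_j^\top&0\end{pmatrix}.$$
This limit has eigenvectors $(Pe_i,\pm Pe_j)$ with eigenvalues $\pm P_{ij}$, one of which is negative. By continuity of eigenvalues, the truth is unstable for small $\varepsilon$.

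With the masses as parameters, $\Gamma=-\Sigma$ and $P_{st}=\min(s,t)$. This is not diagonal when $K\ge3$. In the stated example, with $s=1/200$,
$$P=\begin{pmatrix}1&1\\1&2\end{pmatrix},\qquad L_F=\begin{pmatrix}\frac12&0\\-s(1-2s)&4s(1-s)\end{pmatrix},\qquad L_G=\begin{pmatrix}0&0\\-\frac14&\frac1{8s}\end{pmatrix}.$$
The coefficient of $z^2$ in $\det(zI+J/2)$ is
$$11-\mathrm{tr}(PL_FPL_G)=11-\Big(\frac1{16s}+\frac{13}8-\frac{13}4s+\frac32s^2\Big)<0 .$$
If every eigenvalue of the real matrix $J$ had nonnegative real part, this polynomial would be a product of linear and quadratic factors with nonnegative coefficients. So the example is unstable, which completes (a).

### F.3 Softmax

By (10), $L_FL_G=\Sigma_F\,\mathrm{diag}(p_tq_t)\,\Sigma_F^{-1}$, and similarly for $L_GL_F$. Block inversion in (11) gives
$$\mathrm{tr}\,J^{-1}=\sum_t\frac{a_t+b_t}{1-p_tq_t},\qquad a_t=(\Sigma_F^{-1}H_F^{-1}P_F^{-1}\Sigma_F)_{tt}.$$
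Here $b_t$ is defined in the same way from the censoring distribution. If this trace is negative, then $J$ has an eigenvalue with negative real part.

Take $K=4$ and masses
$$f=\big(1-\tfrac{121}{40}\varepsilon,\ \tfrac1{40}\varepsilon,\ 2\varepsilon,\ \varepsilon\big)\ \text{ for }T,\qquad g=\big(\tfrac12,\ \tfrac12-\delta,\ \tfrac\delta2,\ \tfrac\delta2\big)\ \text{ for }C .$$
Consider a first-order change $v$ in $(S_1,S_2,S_3)$. It changes the log-masses by $\zeta_i=(v_{i-1}-v_i)/f_i$, where $v_0=v_4=0$. The sum-zero logits change by $\zeta$ minus its mean. Therefore
$$v^\top P_F^{-1}v=\sum_i\zeta_i^2-\tfrac14\Big(\sum_i\zeta_i\Big)^2 .$$
For $v=e_2$ we get $\varepsilon\zeta=(0,-40,\frac12,0)$. For $v=e_3$ we get $\varepsilon\zeta=(0,0,-\frac12,1)$. Thus
$$\varepsilon^2(P_F^{-1})_{33}=\tfrac{19}{16},\qquad\varepsilon^2(P_F^{-1})_{23}=\tfrac{75}{16}.$$

Since $S^\star=\varepsilon(\frac{121}{40},3,1)$, conjugation by $\Sigma_F$ does not depend on $\varepsilon$. Also $\varepsilon^2P_F^{-1}$ converges as $\varepsilon\to0$. Let $k=2$ for BS and $k=1$ for BLL. Then each $\varepsilon^ka_t$ has a finite limit $\hat a_t$, which does not depend on $\delta$. From
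$$a_3=\frac{(P_F^{-1})_{33}}{\mu(S^\star_3)}-\frac{S^\star_3}{S^\star_2}\cdot\frac{(P_F^{-1})_{23}}{\mu(S^\star_2)}$$
we obtain $\hat a_3=-3/16$ for BS and $\hat a_3=-7/2$ for BLL.

The $b_t$ do not depend on $\varepsilon$. Moreover $p_t\to1$ and $(q_1,q_2,q_3)=(0,\frac12,1-\delta)$. Hence
$$\lim_{\varepsilon\to0}\varepsilon^k\,\mathrm{tr}\,J^{-1}=\hat a_1+2\hat a_2+\hat a_3/\delta .$$
This is negative for small $\delta$. Choosing $\delta$ and then $\varepsilon$ small enough proves (b).

### F.4 Almost every start fails

We follow the stable-manifold argument of Lee et al. (2016). It uses the following theorem (Shub, 1987, Theorem III.7). At a fixed point of a $C^1$ local diffeomorphism, there are a neighborhood and an embedded $C^1$ disc such that every point whose forward orbit stays in the neighborhood lies in the disc. The dimension of the disc is the number of eigenvalues of the derivative with modulus at most $1$, counted with multiplicity.

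Exclude the finitely many $\gamma$ with $\det(I-\gamma J)=0$. The update map is then a local diffeomorphism at the truth. An eigenvalue $\lambda$ of $J$ with negative real part has $|1-\gamma\lambda|>1$. So the disc has positive codimension and is a null set.

The update map is real-analytic on a connected open domain, and its Jacobian determinant is not identically zero. Its critical set is therefore null, and so preimages of null sets are null. Every orbit that converges to the truth eventually lies in the disc. The starts of such orbits thus lie in a countable union of null sets.

Finally, any limit of the iterates in the domain is a stationary point. By Section 4.2 it must be the truth. This proves (c). ∎
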